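# Contractivity of Lur'e Systems with Gradient Nonlinearities: Mismatched Weights, Hidden Multipliers, and Nearly Tight LMIs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous- and discrete-time Lur'e systems whose nonlinearity is a gradient and is Lipschitz between two weighted Euclidean norms. This covers gradients with a symmetric nonsingular sector bound. We seek gains and one weighted Euclidean norm that give contraction for the whole class, assuming that the controller does not cancel the nonlinearity. The known linear matrix inequalities (LMIs) are necessary for all such plants if and only if the two weights are inverse to each other up to a scalar. Otherwise they can underestimate the admissible Lipschitz constant by a condition number, which we determine exactly. We characterize the increments of the class by a positive-real condition and derive new LMIs for analysis and design. These LMIs lose at most a factor $\pi/\sqrt2$ for any dimension and weights, and are exact for sufficiently many coupled copies of the plant. Achieving a constant factor below $\pi/2$ is NP-hard.

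## I. INTRODUCTION

A contracting system forgets its initial condition at an exponential rate [1]. For a Lur'e system, the usual way to certify this property is to describe the nonlinearity by an incremental quadratic constraint and solve an LMI [2].

Such certificates are often lossless. Davydov and Bullo [3] proved necessity for cocoercive nonlinearities. Shima, Davydov, and Bullo [4] gave necessary and sufficient design LMIs for Lipschitz and sector-bounded nonlinearities with arbitrary weights. They also considered nonlinearities with symmetric Jacobian, that is, gradients. For these they state necessity for the sector $[0,\Gamma]$ with the particular weight $\Gamma^{-1}$. The recent exactness result [5] for strongly convex smooth potentials has the same relation between weight and sector. In these cases, knowing that the nonlinearity is a gradient does not enlarge the set of contracting closed loops.

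We ask what happens for the other weights allowed in [4]. *Does symmetry of the Jacobian help, and if so, which LMI should be used?*

*Contributions.* Contractivity is always understood in a weighted Euclidean norm common to the class. Our necessity statements concern closed loops in which the nonlinearity is not cancelled. A number $\kappa\ge1$, defined in (4), measures the mismatch between the weights.

1) Theorem 1 shows that symmetry turns one quadratic constraint into a family indexed by a frequency, and that this family describes the increments of the class exactly.

2) Theorems 2 and 3 give LMIs that search jointly over the gains, the norm, and the new multipliers. They are sufficient, and necessary up to a factor $\min\{\sqrt\kappa,\pi/\sqrt2\}$ in the Lipschitz constant. They are exactly necessary for sufficiently many coupled copies of the plant.

3) Theorem 4 shows that the worst-case loss of the LMIs of [4] on gradients is exactly $\kappa$.

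4) Theorem 5 shows that, for unrestricted weights, it is NP-hard to approximate the largest admissible Lipschitz constant within any constant factor below $\pi/2$.

5) In a design example, the new LMI certifies the Lipschitz constant $3$, the true limit is at most $3.03$, and the LMI of [4] certifies about $0.0009$.

*Notation.* We write $\langle M\rangle=M+M^\top$ and $\|v\|_P^2=v^\top Pv$. The Euclidean and spectral norms are $\|\cdot\|$, and $e_i$ is a coordinate vector. For a vector $p$, $p^2$ is its entrywise square.

## II. PRELIMINARIES

### A. Lur'e Dynamics and Contractivity

The continuous-time Lur'e system (CTLS) is
$$\dot x=Ax+B_\Psi\Psi(Cx)+Bu,\qquad u=Kx+K_\Psi\Psi(Cx),\tag{1}$$
with $x\in\mathbb R^{n_x}$ and $\Psi:\mathbb R^m\to\mathbb R^m$. The discrete-time system (DTLS) has $x^+$ in place of $\dot x$. We assume $C\neq0$ and impose no rank condition. Put $A_{\rm cl}=A+BK$ and $B_{\rm cl}=B_\Psi+BK_\Psi$.

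**Definition 1 (Contractivity).** Let $P\succ0$. For two states with difference $\Delta x$, let $\Delta\Psi$ be the difference of the values of $\Psi(Cx)$, and let $\Delta F=A_{\rm cl}\Delta x+B_{\rm cl}\Delta\Psi$. The CTLS is contracting in $\|\cdot\|_P$ with rate $\eta>0$, or the DTLS with factor $\eta\in(0,1)$, if all pairs of states satisfy, respectively,
$$\Delta x^\top P\Delta F\le-\eta\|\Delta x\|_P^2\qquad\text{or}\qquad\|\Delta F\|_P\le\eta\|\Delta x\|_P.\tag{2}$$

These inequalities are equivalent to the usual exponential bounds on the distance between solutions [4, Remarks 1 and 2].

### B. Nonlinearity Conditions

**Definition 2 (Gradient class).** Fix $\Theta_y,\Theta_\Psi\succ0$. For $\rho>0$, the class $\mathcal G(\rho)$ consists of the gradients $\Psi$ of differentiable functions on $\mathbb R^m$ whose increments satisfy
$$\|\Delta\Psi\|_{\Theta_\Psi}\le\rho\|\Delta y\|_{\Theta_y}.\tag{3}$$

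Diagonalize $\Theta_\Psi^{1/2}\Theta_y\Theta_\Psi^{1/2}=U\Lambda^2U^\top$, with $U$ orthogonal, and write
$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m),\qquad0<\lambda_1\le\dots\le\lambda_m,\qquad\kappa=\lambda_m/\lambda_1.\tag{4}$$
Then $\kappa=1$ exactly when $\Theta_\Psi$ is a multiple of $\Theta_y^{-1}$. In that case we call the weights *matched*.

**Remark 1 (Sector bounds).** Let $\Theta\succ0$, and let $\Gamma$ be symmetric and nonsingular. The sector condition $\Delta\Psi^\top\Theta(\Delta\Psi-\Gamma\Delta y)\le0$ of [4] is equivalent to
$$\|\Delta\Psi-\tfrac12\Gamma\Delta y\|_\Theta\le\tfrac12\|\Delta y\|_{\Gamma\Theta\Gamma}.$$
If $\Psi$ is a gradient, so is $\Psi(y)-\frac12\Gamma y$, and the linear term can be absorbed into $A$ and $K$. Our results therefore apply, with changes in $\rho$ dilating the sector about its center. For $\Gamma\succ0$, the weights are matched exactly when $\Theta$ is a multiple of $\Gamma^{-1}$.

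Let $T=\Theta_\Psi^{1/2}U\Lambda^{-1/2}$. Replace $\Psi(y)$ by $T^\top\Psi(Ty)$, and $(C,B_\Psi,K_\Psi)$ by $(T^{-1}C,B_\Psi T^{-\top},K_\Psi T^{-\top})$. This preserves the dynamics and the gradient property, and turns both weights into $\Lambda$. **From now on, $\Theta_y=\Theta_\Psi=\Lambda$.**

Define the compact convex set
$$\mathcal S=\{S=S^\top:S\Lambda S\preceq\Lambda\}=\{S=S^\top:\|\Lambda^{1/2}S\Lambda^{-1/2}\|\le1\}.$$
By symmetry, its elements satisfy
$$|S_{ij}|^2\le\min\{\lambda_i/\lambda_j,\lambda_j/\lambda_i\}.\tag{5}$$

Every increment of a map in $\mathcal G(\rho)$ has the form
$$\Delta\Psi=\rho S\Delta y\quad\text{for some }S\in\mathcal S.\tag{6}$$
For smooth $\Psi$, this follows by averaging the Jacobian along a segment. The general case follows by mollification and compactness of $\mathcal S$. Conversely, $y\mapsto\rho Sy$ belongs to $\mathcal G(\rho)$ for every $S\in\mathcal S$.

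**Definition 3.** Given $K,K_\Psi,P,\eta$, a system is *contracting over* $\mathcal G(\rho)$ if (2) holds for every $\Psi\in\mathcal G(\rho)$. Its *$d$-fold version* is obtained by replacing each system matrix, each gain, $P$, and $\Lambda$ by its Kronecker product with $I_d$. The nonlinearity then acts on $\mathbb R^{md}$ and may couple the copies.

## III. MAIN RESULTS

Subsection A identifies the additional constraints, and Subsection B turns them into LMIs. Subsection C treats conservatism and complexity, and Subsection D discusses earlier work.

### A. Hidden multipliers

Define the closed convex cone
$$\mathcal K=\Big\{V=\operatorname{diag}(v_1,\dots,v_m):\ \Big[\frac{v_i+v_j}{\lambda_i+\lambda_j}\Big]_{i,j=1}^m\succeq0\Big\},\tag{7}$$
and let $\mathcal K_+=\mathcal K\setminus\{0\}$. The principal minors of orders one and two give $v_i\ge0$ and $(v_i+v_j)^2\lambda_i\lambda_j\le v_iv_j(\lambda_i+\lambda_j)^2$. Hence each $V\in\mathcal K_+$ is positive definite, with
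$$v_i/v_j\le\max\{\lambda_i/\lambda_j,\lambda_j/\lambda_i\}\le\kappa.\tag{8}$$

The cone contains $\Lambda$. It contains $I$, because the Cauchy matrix $[1/(\lambda_i+\lambda_j)]$ is the Gram matrix of the functions $e^{-\lambda_it}$ on $[0,\infty)$. For every real $\omega$, it also contains
$$V_\omega=\Lambda(\Lambda^2+\omega^2I)^{-1}.$$
Indeed, for $V_\omega$ the matrix in (7) is the Gram matrix of the vectors $(\lambda_i,\omega)/(\lambda_i^2+\omega^2)$. Note that $V_0=\Lambda^{-1}$.

**Theorem 1 (Increments of gradient nonlinearities).** For $y,w\in\mathbb R^m$, the following are equivalent:

1) $w=Sy$ for some $S\in\mathcal S$. That is, $(y,w)$ is an increment of a map in $\mathcal G(1)$.

2) $\|w\|_V\le\|y\|_V$ for every $V\in\mathcal K_+$.

3) $\|w\|_{V_\omega}\le\|y\|_{V_\omega}$ for every $\omega\in\mathbb R$. That is, $\sum_i(y_i^2-w_i^2)/(s+\lambda_i)$ is positive real.

Appendix A contains the proof. In particular, a gradient that is $\rho$-Lipschitz in $\|\cdot\|_\Lambda$ is $\rho$-Lipschitz in $\|\cdot\|_V$ for every $V\in\mathcal K_+$.

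### B. Contraction under gradient nonlinearities

Set
$$c=\min\{\sqrt\kappa,\ \pi/\sqrt2\}<2.23.$$

**Theorem 2 (Continuous-time gradient Lur'e models).** Fix $\rho,\eta>0$, $P\succ0$, and gains with $B_{\rm cl}\ne0$. Put $W=P^{-1}$ and $Z=KW$. The following are equivalent:

1) There is $V\in\mathcal K_+$ such that, with $Z_\Psi=K_\Psi V$,
$$\begin{bmatrix}\langle AW+BZ\rangle+2\eta W&B_\Psi V+BZ_\Psi&WC^\top\\(B_\Psi V+BZ_\Psi)^\top&-V&0\\CW&0&-\rho^{-2}V\end{bmatrix}\preceq0.\tag{9}$$

2) For every $d\ge1$, the $d$-fold CTLS is contracting over $\mathcal G(\rho)$.

3) The $n_x$-fold CTLS is contracting over $\mathcal G(\rho)$.

Furthermore, all three statements hold if the CTLS itself is contracting over $\mathcal G(c\rho)$.

**Theorem 3 (Discrete-time gradient Lur'e models).** With the same assumptions and $0<\eta<1$, the following are equivalent:

1) There is $V\in\mathcal K_+$ such that, with $Z_\Psi=K_\Psi V$,
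$$\begin{bmatrix}-\eta^2W&(AW+BZ)^\top&0&WC^\top\\AW+BZ&-W&B_\Psi V+BZ_\Psi&0\\0&(B_\Psi V+BZ_\Psi)^\top&-V&0\\CW&0&0&-\rho^{-2}V\end{bmatrix}\preceq0.\tag{10}$$

2) For every $d\ge1$, the $d$-fold DTLS is contracting over $\mathcal G(\rho)$.

3) The $2n_x$-fold DTLS is contracting over $\mathcal G(\rho)$.

Furthermore, all three statements hold if the DTLS itself is contracting over $\mathcal G(c\rho)$.

Both theorems are proved in Appendix B. The implications 1) $\Rightarrow$ 2) also hold when $B_{\rm cl}=0$.

For fixed $\rho$ and $\eta$, conditions (7), (9), and (10) are LMIs in $(W,Z,Z_\Psi,V)$. A solution with $W,V\succ0$ yields the gains $K=ZW^{-1}$ and $K_\Psi=Z_\Psi V^{-1}$. Compared with [4], the design requires $m$ more scalar variables and one more LMI of size $m$.

### C. Conservatism and complexity

Fix the plant, $\Lambda$, and $\eta$. Suppose $\operatorname{range}B_\Psi\not\subseteq\operatorname{range}B$, so that no $K_\Psi$ cancels the nonlinearity. With $\sup\emptyset=0$, define three margins:

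- $\rho_\nabla$ is the supremum of the $\rho$ for which some $K,K_\Psi,P$ give contraction over $\mathcal G(\rho)$.
- $\rho_{\mathcal K}$ is the supremum of the $\rho$ for which (9), or (10), is feasible with $W\succ0$ and $V\in\mathcal K_+$.
- $\rho_0$ is the corresponding supremum for the LMI of [4, Theorem 1], or [4, Theorem 2].

**Theorem 4 (The value of symmetry).** For every such plant, in continuous or discrete time,
$$\rho_0\le\rho_{\mathcal K}\le\rho_\nabla\le\min\{\kappa\rho_0,\ c\rho_{\mathcal K}\}.$$
For every $\Lambda$ and $\eta$, some such plant with $C=I$ has $\rho_\nabla=\rho_{\mathcal K}=\kappa\rho_0\in(0,\infty)$. The LMIs of [4] are necessary over the gradient class for all such plants if and only if the weights are matched.

**Theorem 5 (Hardness).** Fix $1\le\gamma<\pi/2$. Given rational plant data and weights, it is NP-hard to approximate $\rho_\nabla$ within a factor $\gamma$. This holds in continuous and discrete time, even for $B=0$.

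The proofs are in Appendices C and D. The instances in Theorem 5 have polynomial bit size, but exponentially large $\kappa$.

### D. Comparison with earlier results

*1) Contractivity LMIs.* Fixing $V=\Lambda^{-1}$ in (9) and (10) gives the Lipschitz LMIs of [4], up to congruence. Those LMIs are exact when $\Psi$ need not be a gradient.

For $\kappa=1$, the cone $\mathcal K$ is a ray and $c=1$. We then recover the exactness statements for gradients in [4, Theorems 3 and 4] and [5, Theorem 3]. Theorem 1 reduces in this case to the one-vector case of [6, Theorem 3.3], which is used in [5].

*2) Element-wise nonlinearities.* As all ratios $\lambda_{i+1}/\lambda_i$ grow, (5) shows that $\mathcal S$ shrinks to the diagonal contractions. The limit is a matrix cube problem, for which Ben-Tal and Nemirovski [7] proved the factor $\pi/2$. We borrow their Gaussian averaging argument. Theorems 2 and 3 give a uniform factor for all weights between the two extremes, where $\mathcal S$ is in general not a product of independent blocks.

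*3) Interpolation of Hilbert spaces.* A symmetric contraction in $\|\cdot\|_\Lambda$ is also a contraction in $\|\cdot\|_{\Lambda^{-1}}$. That it contracts intermediate quadratic norms is classical [8]. The matrices in (7) are known as Kwong or anti-Löwner matrices [9].

Ameur [10] proved that statement 3) of Theorem 1 is equivalent to the existence of a matrix, not required to be symmetric, that maps $y$ to $w$ and contracts both norms. Theorem 1 shows that it can be chosen symmetric, which is what necessity for gradients requires. Our construction uses the spectral factorization behind the Kalman–Yakubovich–Popov lemma.

The factor $\sqrt2$ in Lemma 1 below is the loss familiar from Sedaev's interpolation by nonnegative matrices; see [10, Remark 2.8]. We prove the form that we need.

## IV. EXAMPLE OF CONTROLLER DESIGN

Take $m=4$, $\ell=100$, $\Lambda=\operatorname{diag}(1,\ell,\ell^2,\ell^3)$, and $\eta=0.9$. With $b=e_1+e_3$ and $g=e_2+e_4$, consider
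$$x_1^+=x_2+b^\top\Psi(gx_1),\qquad x_2^+=2x_2+u.$$
For $V\in\mathcal K_+$, put $\mu(V)=\|b\|_V\|g\|_{V^{-1}}$.

By Schur complements, (10) implies $B_{\rm cl}VB_{\rm cl}^\top\preceq W$ and $\rho^2WC^\top V^{-1}CW\preceq\eta^2W$. Their $(1,1)$ entries give $\rho\mu(V)\le\eta$.

Conversely, suppose $\rho\mu(V)<\eta$. Scale $V$ so that $\rho\|g\|_{V^{-1}}=\eta$, which makes $\|b\|_V<1$. Substitution shows that (10) holds with
$$K=[\,0\ \ {-2}\,],\qquad K_\Psi=0,\qquad W=\operatorname{diag}\big(1,\eta^2(1-\|b\|_V^2)\big).$$
The margin certified by the multiples of $V$ is therefore $\eta/\mu(V)$.

| Multiplier | $\mu(V)$ | Certified margin |
|---|---|---|
| $\Lambda^{-1}$, as in [4] | $1000.1$ | about $0.0009$ |
| Positive combinations of $\Lambda^s$, $-1\le s\le1$, or their inverses | at least $\sqrt2$ | below $0.64$ |
| $(1+\ell^2)V_\ell+\ell^{-2}\Lambda$ | below $0.3$ | above $3$ |

The second row follows from $v_1+v_3\ge2v_2$ for the combinations, and $v_2^{-1}+v_4^{-1}\ge2v_3^{-1}$ for their inverses. In the third row,
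$$v_1=1+\ell^{-2},\qquad v_2=\frac{\ell^2+3}{2\ell},\qquad v_3=2,\qquad v_4>\ell,$$
which gives $\mu(V)^2<9/\ell$.

For an upper bound, let $S_0$ have entries $\sqrt\ell/(1+\ell)$ on its first sub- and superdiagonals, and zeros elsewhere. Then $\Lambda^{1/2}S_0\Lambda^{-1/2}$ is a convex combination of two shifts, so $\pm S_0\in\mathcal S$.

If both matrices $A_{\rm cl}\pm\rho B_{\rm cl}S_0C$ have induced norm at most $\eta$, so does $\rho B_{\rm cl}S_0C$. For any gains, this matrix has the eigenvalue $\rho\,b^\top S_0g=30\rho/101$. Hence $3<\rho_\nabla\le3.03$.

## V. CONCLUSION

Symmetry of the Jacobian can enlarge the contractivity margin of a Lur'e system precisely when the weights are mismatched, and the largest possible gain is $\kappa$. One additional LMI recovers the true margin up to a factor $\pi/\sqrt2$, in both analysis and design. We have not closed the gap between this factor and the hardness threshold $\pi/2$. Nonsymmetric sector bounds and non-Euclidean contraction norms also remain to be treated.

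## APPENDIX

### A. PROOF OF THEOREM 1

If $X$ is symmetric, $I+X$ is invertible, and $S=(I-X)(I+X)^{-1}$, then $S$ is symmetric and
$$(I+X)(\Lambda-S\Lambda S)(I+X)=2(\Lambda X+X\Lambda).\tag{11}$$

*1) $\Rightarrow$ 2).* The eigenvalues of $S$ lie in $[-1,1]$. Replacing $S$ by $tS$ and letting $t\uparrow1$, we may assume that $I+S$ is invertible.

Put $X=(I-S)(I+S)^{-1}$. By (11), $R=\Lambda X+X\Lambda\succeq0$. Moreover, $X_{ij}=R_{ij}/(\lambda_i+\lambda_j)$. With $b=y+w$ we have $Xb=y-w$, so
$$\|y\|_V^2-\|w\|_V^2=b^\top VXb=\frac12\sum_{i,j}b_ib_jR_{ij}\frac{v_i+v_j}{\lambda_i+\lambda_j}.$$
This is nonnegative by the Schur product theorem.

*2) $\Rightarrow$ 3).* This holds because $V_\omega\in\mathcal K_+$.

*3) $\Rightarrow$ 1).* First suppose that the $\lambda_i$ are distinct and that every $b_i=y_i+w_i$ is nonzero. Put
$$q(s)=\prod_i(s+\lambda_i),\qquad\Phi(s)=\sum_i(y_i^2-w_i^2)\Big(\frac1{\lambda_i+s}+\frac1{\lambda_i-s}\Big).$$
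Then $\Phi(s)q(s)q(-s)$ is an even real polynomial of degree at most $2m-2$. By 3), it is nonnegative on the imaginary axis. It therefore equals $r(s)r(-s)$ for a real polynomial $r$ of degree at most $m-1$.

Write $r(s)/q(s)=\sum_i\xi_i/(s+\lambda_i)$. Comparing residues of $\Phi$ at $-\lambda_i$ gives
$$y_i^2-w_i^2=\sum_j\frac{\xi_i\xi_j}{\lambda_i+\lambda_j}.$$
Define
$$X_{ij}=\frac{\xi_i\xi_j}{b_ib_j(\lambda_i+\lambda_j)}.$$
Then $X\succeq0$, $\Lambda X+X\Lambda\succeq0$, and $Xb=y-w$. Thus $(I+X)b=2y$ and $(I-X)b=2w$. The matrix $S=(I-X)(I+X)^{-1}$ satisfies $Sy=w$, and belongs to $\mathcal S$ by (11).

Now consider general data. If $y=0$, then $w=0$ and we take $S=0$. Otherwise, for $0<t<1$,
$$(1+\omega^2)\big(\|y\|_{V_\omega}^2-\|tw\|_{V_\omega}^2\big)\ge(1-t^2)\sum_iy_i^2\frac{\lambda_i(1+\omega^2)}{\lambda_i^2+\omega^2}.$$
The fraction extends to a positive continuous function of $(\lambda_i,\omega)\in(0,\infty)\times[0,\infty]$. Hence 3) survives all sufficiently small perturbations of $(\Lambda,tw)$.

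We can therefore choose data $(\Lambda_k,w_k)\to(\Lambda,w)$ covered by the first case. The resulting matrices $S_k$ are bounded by (5). Any limit point lies in $\mathcal S$ and maps $y$ to $w$. ∎

### B. PROOF OF THEOREMS 2 AND 3

For $p,y\in\mathbb R^m$ and $\alpha,\beta\in\mathbb R_{\ge0}^m$, define
$$h(p,y)=\max_{S\in\mathcal S}y^\top Sp,\qquad\varphi(\alpha,\beta)=\inf_{V\in\mathcal K_+}\sum_i\Big(\alpha_iv_i+\frac{\beta_i}{v_i}\Big).$$
We first show that
$$2h(p,y)=\varphi(p^2,y^2).\tag{12}$$

Both sides vanish if $p=0$ or $y=0$. Otherwise, Theorem 1 shows that $h(p,y)$ is the maximum of $y^\top w$ subject to $p^2-w^2\in\mathcal K^*$, where $\mathcal K^*\subseteq\mathbb R^m$ is the dual cone. This is a convex program because $\mathcal K^*$ contains the nonnegative orthant. The point $w=0$ is strictly feasible because every element of $\mathcal K_+$ is positive definite. Lagrange duality gives
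$$h(p,y)=\inf_{V\in\mathcal K}\sup_w\Big(y^\top w+\tfrac12p^\top Vp-\tfrac12w^\top Vw\Big),$$
which is (12).

**Lemma 1.** Let $(p,y)$ be a centered, jointly Gaussian vector, with $\alpha=\mathbb Ep^2$ and $\beta=\mathbb Ey^2$. Then
$$\varphi(\alpha,\beta)\le\sqrt2\,\pi\,\mathbb Eh(p,y).$$

*Proof.* Let $\mathcal A$ be the compact convex set of entrywise nonnegative $m\times m$ matrices $a$ such that
$$\sum_ia_{ij}\lambda_i\le\lambda_j,\qquad\sum_i\frac{a_{ij}}{\lambda_i}\le\frac1{\lambda_j}\qquad\text{for all }j.\tag{13}$$
For $a\in\mathcal A$, put $g_a(\alpha,\beta)=\sum_i\sqrt{\beta_i(a\alpha)_i}$.

*Step 1: $h(p,y)\ge g_a(p^2,y^2)$ for all $p,y$.* For $\omega\ne0$,
$$k_\omega(\lambda):=\frac\lambda{\lambda^2+\omega^2}=\min_{t\in\mathbb R}\Big(\frac{t^2}\lambda+\frac{(1-t)^2\lambda}{\omega^2}\Big).$$
Using the minimizer for $\lambda_j$ in every term, (13) yields $\sum_ia_{ij}k_\omega(\lambda_i)\le k_\omega(\lambda_j)$. For $\omega=0$, this inequality is part of (13).

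Consequently, any $w$ with $w^2=ap^2$ satisfies $\|w\|_{V_\omega}\le\|p\|_{V_\omega}$ for all $\omega$. By Theorem 1, $w=Sp$ for some $S\in\mathcal S$. Choosing the signs of $w$ to agree with those of $y$ proves the claim.

*Step 2: $\mathbb Eg_a(p^2,y^2)\ge\frac2\pi g_a(\alpha,\beta)$.* Standard Gaussian variables $\xi,\zeta$ with correlation $r$ satisfy
$$\mathbb E|\xi\zeta|=\tfrac2\pi\big(\sqrt{1-r^2}+r\arcsin r\big)\ge\tfrac2\pi.$$
If $(a\alpha)_i>0$, the Cauchy–Schwarz inequality gives
$$\sqrt{(ap^2)_i}\ge(a\alpha)_i^{-1/2}\sum_ja_{ij}\sqrt{\alpha_j}\,|p_j|.$$
Multiply by $|y_i|$, take expectations, and sum over these indices. The remaining indices contribute zero to $g_a(\alpha,\beta)$.

*Step 3: $\varphi(\alpha,\beta)\le2\sqrt2\max_{a\in\mathcal A}g_a(\alpha,\beta)$.* We have
$$2g_a(\alpha,\beta)=\inf_{\psi>0}\sum_i\big(\beta_i/\psi_i+\psi_i(a\alpha)_i\big).$$
The sum is convex in $\psi$ and affine in $a$. Since $\mathcal A$ is compact and (13) constrains each column separately, the minimax theorem [11] gives
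$$2\max_ag_a(\alpha,\beta)=\inf_{\psi>0}\sum_j\Big(\frac{\beta_j}{\psi_j}+\alpha_j\hat\psi_j\Big),\qquad\hat\psi_j=\max_{a\in\mathcal A}\sum_ia_{ij}\psi_i.\tag{14}$$

Fix $\psi>0$. By linear programming duality, $\hat\psi_j=f(\lambda_j^2)/\lambda_j\ge\psi_j$, where
$$f(x)=\min\{sx+t:\ s,t\ge0,\ \ s\lambda_i+t/\lambda_i\ge\psi_i\text{ for all }i\}.$$
On $[0,\infty)$, this function is nonnegative, nondecreasing, concave, and affine on finitely many pieces. It can therefore be written as a finite sum
$$f(x)=\mu_0+\mu_\infty x+\sum_{k\ge1}\mu_k\min\{x,\omega_k^2\}$$
with nonnegative coefficients and $\omega_k>0$. Set
$$V=\sqrt2\Big(\mu_0\Lambda^{-1}+\mu_\infty\Lambda+\sum_{k\ge1}\mu_k\omega_k^2V_{\omega_k}\Big)\in\mathcal K.$$
Since $\frac12\min\{x,t\}\le xt/(x+t)\le\min\{x,t\}$ for $x,t>0$, we obtain
$$\psi_j/\sqrt2\le\hat\psi_j/\sqrt2\le v_j\le\sqrt2\,\hat\psi_j.$$
Thus $V\in\mathcal K_+$ and $\varphi(\alpha,\beta)\le\sqrt2\sum_j(\beta_j/\psi_j+\alpha_j\hat\psi_j)$. Taking the infimum over $\psi$ and using (14) proves Step 3.

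The three steps together prove the lemma. ∎

**Lemma 2.** Let $Q\in\mathbb R^{n\times n}$ be symmetric, and let $N,L\in\mathbb R^{m\times n}$ be nonzero. Denote by $\mathrm R_1(\rho)$ the condition
$$Q+\rho\langle N^\top SL\rangle\preceq0\qquad\text{for all }S\in\mathcal S.$$
Denote by $\mathrm R_d(\rho)$ the same condition with $Q,N,L,\Lambda$ replaced by their Kronecker products with $I_d$. Consider the inequality
$$Q+N^\top VN+\rho^2L^\top V^{-1}L\preceq0.\tag{15}$$

(i) If (15) holds for some $V\in\mathcal K_+$, then $\mathrm R_d(\rho)$ holds for all $d$.

(ii) Each of $\mathrm R_n(\rho)$ and $\mathrm R_1(\pi\rho/\sqrt2)$ implies (15) for some $V\in\mathcal K_+$.

(iii) $\mathrm R_1(\sqrt\kappa\rho)$ implies (15) for a positive multiple of $I$. Likewise, $\mathrm R_1(\kappa\rho)$ implies (15) for a positive multiple of $\Lambda^{-1}$.

*Proof.* Absorbing $\rho$ into $L$, assume $\rho=1$. By (7) and (8), the cone associated with $\Lambda\otimes I_d$ is exactly $\{V\otimes I_d:V\in\mathcal K\}$.

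(i) By Theorem 1,
$$2y^\top Sp\le\|Sp\|_V^2+\|y\|_{V^{-1}}^2\le\|p\|_V^2+\|y\|_{V^{-1}}^2.$$
Taking $p=Nz$ and $y=Lz$ gives $\mathrm R_1(1)$. The same argument with $V\otimes I_d$ gives $\mathrm R_d(1)$. This part does not need $N,L\ne0$.

(ii) By (8) and $N,L\ne0$, the largest eigenvalue of the matrix in (15) tends to $+\infty$ when $\operatorname{tr}V$ tends to $0$ or $\infty$ in $\mathcal K_+$. It therefore attains its minimum on $\mathcal K_+$.

Write this eigenvalue as a maximum over $Y\succeq0$ with $\operatorname{tr}Y=1$. The resulting function is linear in $Y$ and convex in $V$. By the minimax theorem, it suffices to prove that every such $Y$ satisfies
$$\operatorname{tr}(QY)+\varphi(\alpha,\beta)\le0,\qquad\alpha_i=(NYN^\top)_{ii},\quad\beta_i=(LYL^\top)_{ii}.\tag{16}$$

Assume $\mathrm R_n(1)$. Let $z\in\mathbb R^{n^2}$ stack the rows of $Y^{1/2}$, so that $z^\top(Q\otimes I_n)z=\operatorname{tr}(QY)$. The $i$th blocks of $(N\otimes I_n)z$ and $(L\otimes I_n)z$ have squared norms $\alpha_i$ and $\beta_i$. Evaluate $\mathrm R_n(1)$ at $z$, maximize over $S$, and apply (12) for $\Lambda\otimes I_n$. This gives (16).

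Assume instead $\mathrm R_1(\pi/\sqrt2)$. Then
$$z^\top Qz+\sqrt2\,\pi\,h(Nz,Lz)\le0\qquad\text{for all }z.$$
Average over a centered Gaussian $z$ with covariance $Y$. Lemma 1 gives (16).

(iii) Let $(D,\gamma)$ be $(I,\sqrt\kappa)$ or $(\Lambda^{-1},\kappa)$. By (8), $VD^{-1}$ has condition number at most $\gamma^2$ for every $V\in\mathcal K_+$. Hence (12) yields
$$h(p,y)\ge\inf_{V\in\mathcal K_+}\|p\|_V\|y\|_{V^{-1}}\ge\gamma^{-1}\|p\|_D\|y\|_{D^{-1}}.$$
Thus $\mathrm R_1(\gamma)$ implies $z^\top Qz+2w^\top Nz\le0$ whenever $\|w\|_{D^{-1}}\le\|Lz\|_{D^{-1}}$.

This constraint is strictly feasible because $L\ne0$. The S-lemma [12] provides $\tau\ge0$ with
$$\begin{bmatrix}Q+\tau L^\top D^{-1}L&N^\top\\N&-\tau D^{-1}\end{bmatrix}\preceq0.$$
Since $N\ne0$, we have $\tau>0$. A Schur complement gives (15) with $V=D/\tau$. ∎

*Proof of the theorems.* Put $J_S=A_{\rm cl}+\rho B_{\rm cl}SC$. By (2), (6), and the converse following (6), contraction over $\mathcal G(\rho)$ is equivalent to
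$$\langle J_SW\rangle+2\eta W\preceq0\qquad\text{or}\qquad\begin{bmatrix}-\eta^2W&WJ_S^\top\\J_SW&-W\end{bmatrix}\preceq0$$
for all $S\in\mathcal S$, in continuous or discrete time respectively.

The first condition is $\mathrm R_1(\rho)$ with $n=n_x$ and
$$Q=\langle A_{\rm cl}W\rangle+2\eta W,\qquad N=B_{\rm cl}^\top,\qquad L=CW.$$
The second is $\mathrm R_1(\rho)$ with $n=2n_x$ and
$$Q=\begin{bmatrix}-\eta^2W&WA_{\rm cl}^\top\\A_{\rm cl}W&-W\end{bmatrix},\qquad N=[\,0\ \ B_{\rm cl}^\top\,],\qquad L=[\,CW\ \ 0\,].$$

In both cases $N,L\ne0$, and contraction of the $d$-fold system is $\mathrm R_d(\rho)$. Since $B_\Psi V+BZ_\Psi=B_{\rm cl}V$, Schur complements turn (9) and (10) into (15). Lemma 2 now gives all the assertions. ∎

### C. PROOF OF THEOREM 4

With $V=\Lambda^{-1}$, inequality (15) is equivalent by Schur complements to the corresponding LMI of [4]. It is also homogeneous in $(W,V)$ for fixed gains, so allowing positive multiples of $\Lambda^{-1}$ does not change feasibility. Hence $\rho_0\le\rho_{\mathcal K}$.

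Theorems 2 and 3 give $\rho_{\mathcal K}\le\rho_\nabla\le c\rho_{\mathcal K}$. Lemma 2(iii) gives $\rho_\nabla\le\kappa\rho_0$, as well as necessity of the LMIs of [4] when $\kappa=1$.

For sharpness, take $n_x=m$, $C=I$, $B=0$, and $B_\Psi=e_me_1^\top$.

In continuous time, let $A=-(\eta+1)I$. Then (15) reads
$$-2W+v_1e_me_m^\top+\rho^2WV^{-1}W\preceq0.$$
Its $(m,m)$ entry implies $-2W_{mm}+v_1+\rho^2W_{mm}^2/v_m\le0$, and hence $\rho^2v_1\le v_m$. Conversely, $W=V/\rho^2$ is feasible under this condition. The choices $V=\Lambda^{-1}$ and $V=\Lambda$ give $\rho_0=1/\sqrt\kappa$ and $\rho_{\mathcal K}\ge\sqrt\kappa$.

In discrete time, let $A=0$. Then (15) is equivalent to
$$v_1e_me_m^\top\preceq W\preceq\eta^2V/\rho^2.$$
The same choices give $\rho_0=\eta/\sqrt\kappa$ and $\rho_{\mathcal K}\ge\eta\sqrt\kappa$.

In both cases, the inequalities already proved force $\rho_\nabla=\rho_{\mathcal K}=\kappa\rho_0$. In particular, the LMIs of [4] are not necessary for this plant when $\kappa>1$. ∎

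### D. PROOF OF THEOREM 5

Briët, Regev, and Saket [13, Theorem 1.3] proved that it is NP-hard to approximate
$$\nu(F)=\max_{\|x\|=1}\|Fx\|_1=\max_{\sigma\in\{\pm1\}^r}\|F^\top\sigma\|$$
within any constant factor below $\sqrt{\pi/2}$. We may take $F$ to be a nonzero rational matrix with rows $f_1^\top,\dots,f_r^\top$. Write $\nu=\nu(F)$.

Use $m=r^2$ channels, indexed by pairs $(i,j)$ in any order. Let column $(i,j)$ of $B_\Psi$ be $f_i$, let row $(i,j)$ of $C$ be $f_j^\top$, and let $B=0$. For fixed $0<\delta<1$, set
$$M=\lceil r^2/\delta\rceil,\qquad\Lambda=\operatorname{diag}(M^2,M^4,\dots,M^{2m}).$$
These data have polynomial bit size.

By (5), every $S\in\mathcal S$ has diagonal entries of modulus at most $1$ and off-diagonal entries of modulus at most $1/M$. For unit vectors $q,x$, it follows that
$$q^\top B_\Psi SCx\le(1+r^2/M)\,\|Fq\|_1\|Fx\|_1\le(1+\delta)\nu^2.\tag{17}$$
On the other hand, choose $\sigma$ with $\|F^\top\sigma\|=\nu$. The diagonal matrix $S$ with entries $\sigma_i\sigma_j$ belongs to $\mathcal S$, and
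$$B_\Psi SC=(F^\top\sigma)(F^\top\sigma)^\top$$
has the eigenvalue $\nu^2$.

In continuous time, take $A=-2I$ and $\eta=1$. By (17), $P=I$ gives contraction whenever $\rho(1+\delta)\nu^2\le1$. If $\rho\nu^2>1$, the linear gradient $\Psi(y)=\rho Sy$ gives a closed-loop eigenvalue greater than $-1$, so no norm works. Therefore
$$\frac1{(1+\delta)\nu^2}\le\rho_\nabla\le\frac1{\nu^2}.$$
In discrete time, $A=0$ and $\eta=1/2$ give the same bounds for $2\rho_\nabla$.

A factor-$\gamma$ approximation of $\rho_\nabla$ thus approximates $\nu$ within $\sqrt{\gamma(1+\delta)}$. This is below $\sqrt{\pi/2}$ for sufficiently small $\delta$. ∎
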